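# An isoperimetric law for pruning and discrete optimization of random variational quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep, randomly initialized variational circuit, optimizing one gate hardly changes the cost. We determine what can be gained by optimizing many gates together. Consider $N$ Haar-random two-qubit gates, arranged in $D\to\infty$ rounds on a connected bounded-degree graph of $n$ qubits. An optimizer of unlimited power may prune $o(N)$ gates or replace them from a fixed finite set, and may retrain another $o(N/\log D)$ gates freely. We prove that each piece $K$ into which it cuts the graph allows it to bias the output by at most $\min\{|K|,\log_2D\}$ bits, up to a total error $o(n)$. On $d$-dimensional cubic lattices with a product input and $\log D=o(n)$, pruning together with $N/\log_2^2D$ retrained gates attains this bound. Changing a fraction $x(\log_2D)^{-1/d}$ of the gates then reaches, asymptotically, exactly the extreme energy densities of a local Hamiltonian at entropy density $1-x$. The ground-state energy density is reached at $x=1$. On expanders, a small constant fraction of discrete changes is not enough. When all changed gates are arbitrary, we prove that $\Omega(N/\log D)$ are needed to change the energy density on any of these graphs, again for $\log D=o(n)$. This order is optimal on a chain.

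---

Variational quantum algorithms (VQAs) minimize a cost function by adjusting the gates of a quantum circuit [1]. Deep circuits with random initial gates start on a barren plateau, where gradients are exponentially small [2]. Cost differences between fixed parameter points are small too [3], and good solutions occupy a narrow gorge [4]. These results make the gorge hard to detect. They do not say how much of the circuit must be changed to reach it.

Zhang, Zhu, Liu and Wang [5] introduced a quantity suited to that question: the *variation range* of the cost over all values of one local gate. They bounded its mean by $O(2^{-n/2})$ times the spectral width of the observable, provided that the circuit on one side of the gate is a 2-design. Their bound holds for any optimizer at any precision. It cannot simply be iterated, because an optimized gate depends on all the others. The joint variation range of many gates, at positions chosen after the circuit is known, requires a different argument. This joint range also limits methods that prune a circuit or search it for a good subcircuit [6,7].

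The closest results on joint optimization use global randomness. Jamoussi [8] bounds the fidelity that polynomially many parameters can achieve against a Haar-random state. Aaronson and Zhang [9] bound from below the depth that must be appended to a random circuit to make it peaked. Following the spectral gap bounds of [10,11], Li [12] proved that one-dimensional brickwork circuits form $t$-designs at the optimal depth $\Theta(t+\log n)$ over an exponential range of $t$, with an analogous theorem for all-to-all circuits. Together with a counting argument, Li's theorem shows that a small multiple of $N/\log D$ gates cannot change the energy density of a chain. That argument gives no sharp constant, and it stops at a fraction $1/\log D$ of the gates.

In this work we go beyond that fraction and find that the answer is geometric. For pruning and for replacement from a finite gate set, we bound the cost in terms of the pieces into which the optimizer cuts the hardware graph. We also give matching constructions. They yield an asymptotically exact formula for the variation range on cubic lattices in every dimension, and an isoperimetric formula for the best product-state fidelity obtainable by pruning on any connected bounded-degree graph. The proof uses no design theorem.

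## Results

**Limitations of many-gate optimization.** Let $G=(V,E)$ be a connected graph on $n\ge2$ qubits whose edges are partitioned into $\chi$ matchings, where $\chi$ is a constant. A *round* applies one gate to every edge, one matching after another. The initial circuit $U$ has $D$ rounds, and its $N=|E|D$ gates are independent and Haar distributed on $SU(4)$. We write

$$
\ell=\log_2D,\qquad C_{H,\rho}(U)=\operatorname{tr}(HU\rho U^\dagger).
$$

Fix a finite *library* $\mathcal G$ of two-qubit gates that contains the identity.

**Definition 1.** A *$(k,k')$-edit* of $U$ replaces at most $k$ gates by library gates and at most $k'$ other gates by arbitrary two-qubit unitaries. Replacement by the identity is called *pruning*. The variation range is

$$
\Delta^{k,k'}_{H,\rho}(U)=\max_{U'}C_{H,\rho}(U')-\min_{U'}C_{H,\rho}(U'),
$$

where $U'$ runs over all $(k,k')$-edits of $U$.

Both the positions and the new values may depend on all of $U$.

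**Definition 2.** In one round of an edit, cut the wire of each qubit at every non-identity library gate acting on it. The *wire graph* $W$ of the round has the resulting segments as its vertices. Its edges are the gates that were not replaced from the library, including the freely retrained ones. Set

$$
\operatorname{vol}(W)=\sum_{K\text{ a component of }W}\min\{|K|,\ell\}.
$$

For pruning, $W$ is simply $G$ without the pruned edges.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\delta,c,D_0>0$, depending only on $\varepsilon,\chi,\mathcal G$, with the following property. Let $D\ge D_0$, and fix any state $\rho$ and any operator $O\succeq0$. With probability at least $1-e^{-cN}$, every $(\delta N,\delta N/\ell)$-edit $U'$ satisfies*

$$
\operatorname{tr}(OU'\rho U'^\dagger)\le 2^{\,b+\varepsilon n}\,\frac{\operatorname{tr}O}{2^n}
\tag{1}
$$

*for every $b$ such that at least $\varepsilon D$ rounds of the edit have $\operatorname{vol}(W)\le b$.*

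The last factor in (1) is the mean cost at initialization, so $b$ counts the bits of bias that the optimizer has gained. A connected piece is worth at most $\ell$ bits, however large it is. The theorem needs no relation between $n$ and $D$. It covers every algorithm whose output is within the edit budget, whatever its running time.

**Implications of Theorem 1.** First, sparse pruning can succeed only by fragmenting the circuit. Let $\mathcal G=\{I\}$, and suppose that an edit as in Theorem 1 has fidelity at least $2^{-\varepsilon n}$ with a fixed pure target. Then all but $\varepsilon D$ rounds have $\operatorname{vol}(W)>(1-3\varepsilon)n$. In each of those rounds, at most $6\varepsilon n$ qubits lie in components of more than $2\log_2D$ qubits.

Second, (1) controls extensive observables. Call $H=\sum_ih_i$ an *$r$-body Hamiltonian* if $\|h_i\|\le1$, each term acts on between one and $r$ qubits, and each qubit occurs in at most $r$ terms.

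**Corollary 2.** *Fix $\varepsilon,h>0$ and $r,\chi,\mathcal G$. There are $\delta,c,D_0>0$ such that, if $D\ge D_0$ and $\ell\le\delta n$, then for any $\rho$ and any $r$-body $H$ the following hold with probability at least $1-e^{-cN}$.*

*(i) On every connected graph, $\Delta_{H,\rho}^{0,\,\delta N/\ell}\le\varepsilon n$.*

*(ii) If every set $A$ of at most $n/2$ vertices has at least $h|A|$ outgoing edges, then $\Delta_{H,\rho}^{\delta N,\,\delta N/\ell}\le\varepsilon n$.*

**Application on representative VQAs.** We now treat the three tasks considered in [5]. By the *lattice regime* we mean the following limit, with $d\ge1$ and $x>0$ fixed. The graph is the box $\{1,\dots,L\}^d$, with $n=L^d$. A round treats the $d$ directions in turn, applying first the odd and then the even bonds in each. We take

$$
D\to\infty,\qquad \ell=o(n),\qquad k=\Big\lfloor \frac{xN}{\ell^{1/d}}\Big\rfloor,\qquad \frac N{\ell^2}\le k'=o\Big(\frac N\ell\Big),
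$$

and write $b_x=\min\{x,1\}\,n$. Error terms $o(n)$ are understood in probability.

*a. Variational quantum eigensolver.* Let $S$ be the von Neumann entropy in bits, and define

$$
E_-(b)=\min_{S(\omega)\ge n-b}\operatorname{tr}(H\omega),\qquad E_+(b)=\max_{S(\omega)\ge n-b}\operatorname{tr}(H\omega).
$$

**Theorem 3.** *In the lattice regime, let $\rho$ be a pure product state. Let $H$ be an $r$-body Hamiltonian whose terms have diameter at most $r$, with $r$ fixed. The minimum and maximum costs over all $(k,k')$-edits are $E_-(b_x)+o(n)$ and $E_+(b_x)+o(n)$. Hence*

$$
\Delta^{k,k'}_{H,\rho}=E_+(b_x)-E_-(b_x)+o(n).
\tag{2}
$$

*If $\mathcal G$ is closed under inverses and generates a dense subgroup of $U(4)$ modulo phases, the same holds with $k'=0$.*

Thus the best edit acts like a refrigerator that removes $b_x$ bits of entropy from an infinite-temperature state. For example, let $H=\sum_iZ_i$ and $x\le1$. Then $\Delta/n\to2(1-2p)$, where $p\le1/2$ has binary entropy $1-x$. Reaching its ground-state energy density takes $(1+o(1))N/(\log_2D)^{1/d}$ gates.

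For $d=1$, Theorem 3 shows that $(1+o(1))N/\ell$ arbitrary gates reach both ends of the spectrum up to $o(n)$. The order in Corollary 2(i) is therefore optimal.

*b. Quantum autoencoder.* An encoder that discards $m$ qubits tries to put them in $|0^m\rangle$. The corresponding projector has trace $2^{n-m}$. In the lattice regime, Theorem 1 and Lemma S8 bound the success probability of every edit by $2^{-m+xn+o(n)}$, for any input. Discarding a fraction of the qubits larger than $x$ therefore succeeds with exponentially small probability.

*c. Quantum state learning.* Let $F^*$ be the maximum of $|\langle\phi|U'|\psi\rangle|^2$ over all $(k,k')$-edits. Define the isoperimetric profile

$$
\mathcal V_G(\kappa)=\max_{F\subseteq E,\ |F|\le\kappa}\operatorname{vol}(G\setminus F).
$$

**Theorem 4.** *Let $\psi$ and $\phi$ be pure product states.*

*(i) Let $\mathcal G=\{I\}$. For every $\varepsilon\in(0,1)$ and $\chi$ there are $\delta,c,D_0>0$ such that the following holds on every connected graph. If $D\ge D_0$, $k\le\delta N$ and $N/\ell^2\le k'\le\delta N/\ell$, then with probability at least $1-e^{-cN}$,*

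$$
\mathcal V_G(k/D)-\varepsilon n\ \le\ \log_2(2^nF^*)\ \le\ \mathcal V_G\big((1+\varepsilon)k/D\big)+\varepsilon n.
$$

*(ii) In the lattice regime, for any library, $F^*=2^{-n+b_x+o(n)}$.*

In Theorems 3 and 4, the limitations hold for arbitrary inputs and pure targets. Product states are needed only for the matching constructions, which work for every value of the initial gates.

## Discussion

The variation range of one gate [5] is insensitive to the hardware graph once the circuit is a 2-design. Our results show that the range of many gates depends strongly on the graph. For discrete edits, the fraction of gates that matters is $1/\log D$ on a chain, $1/\sqrt{\log D}$ on a square lattice, and at least a constant on an expander. On lattices, no use of a fixed library improves on cutting, even in the leading constant.

The results have three main limitations.

- The sharp formulas allow only $o(N/\log D)$ arbitrary gates. If every edited gate is arbitrary, we place the lattice threshold between constant multiples of $N/\log D$ and $N/(\log D)^{1/d}$. These orders agree only for $d=1$.
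- We assume Haar-random initial gates, and we do not treat optimizers that move every gate.
- The formulas are asymptotic in $\log D$, and we do not estimate $D_0$.

## Methods

**Sketch of the proof of Theorem 1.** Fix the library part of an edit, and average $t=\Theta(D)$ copies of the state over the remaining gates. We show that each round with few library gates either multiplies the purity of this averaged state by $e^{-\Omega(n)}$ or leaves it below $2^{-t(n-\operatorname{vol}(W)-\varepsilon n)}$. This has the form of a Nash inequality [13].

If the purity barely falls, the averaged state has small angular momentum about most local Pauli operators. A logarithmic uncertainty relation, a spin analogue of [14], carries this information along the wire graph to long Pauli strings. The state then lies mostly in representations of low degree on blocks of $O(\log D)$ qubits, which forces its purity to be small. Iteration gives a failure probability $e^{-\Omega(N)}$, small enough for a union bound over all edits.

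**Sketch of the proofs of Theorems 3 and 4.** An isoperimetric inequality bounds $\operatorname{vol}(W)$. Conversely, pruning can isolate cubes of slightly fewer than $\ell$ qubits. They remain pure, and the last $D/\ell^2$ rounds suffice to reset them. A typical-subspace argument, familiar from work extraction [15], converts the reset qubits into low energy.

## References

1. M. Cerezo et al., *Variational quantum algorithms*, Nat. Rev. Phys. **3**, 625 (2021).
2. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).
3. A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio and P. J. Coles, *Effect of barren plateaus on gradient-free optimization*, arXiv:2011.12245.
4. A. Arrasmith, Z. Holmes, M. Cerezo and P. J. Coles, *Equivalence of quantum barren plateaus to cost concentration and narrow gorges*, arXiv:2104.05868.
5. H.-K. Zhang, C. Zhu, G. Liu and X. Wang, *Fundamental limitations on optimization in variational quantum algorithms*, arXiv:2205.05056.
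6. S. Sim, J. Romero, J. F. Gonthier and A. A. Kunitsa, *Adaptive pruning-based optimization of parameterized quantum circuits*, arXiv:2010.00629.
7. M. Kölle et al., *Investigating the lottery ticket hypothesis for variational quantum circuits*, arXiv:2509.11190.
8. I. Jamoussi, *The optimization landscape of peaked-circuit generation*, arXiv:2608.11890.
9. S. Aaronson and Y. Zhang, *On verifiable quantum advantage with peaked circuit sampling*, arXiv:2404.14493.
10. C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan, *Incompressibility and spectral gaps of random circuits*, arXiv:2406.07478.
11. T. Baer and J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.
12. Z. Li, *Unstructured random circuits form unitary designs quickly*, arXiv:2612.28380.
13. P. Diaconis and L. Saloff-Coste, J. Theoret. Probab. **9**, 459 (1996).
14. W. Beckner, Proc. Amer. Math. Soc. **123**, 1897 (1995).
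15. R. Alicki and M. Fannes, Phys. Rev. E **87**, 042123 (2013).
16. J. Haah, Y. Liu and X. Tan, *Efficient approximate unitary designs from random Pauli rotations*, arXiv:2402.05239.
17. F. Ricci and E. M. Stein, J. Funct. Anal. **78**, 56 (1988).
18. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Ch. 5.
19. M. Christandl, R. König and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).
20. L. H. Loomis and H. Whitney, Bull. Amer. Math. Soc. **55**, 961 (1949).
21. M. Möttönen, J. J. Vartiainen, V. Bergholm and M. M. Salomaa, Quantum Inf. Comput. **5**, 467 (2005).
22. C. M. Dawson and M. A. Nielsen, Quantum Inf. Comput. **6**, 81 (2006).

---

# Supplementary Information

Note 1 proves five lemmas about unitary representations. Note 2 proves Theorem 1. Note 3 derives its consequences for energies and graphs, including Corollary 2. Note 4 proves Theorems 3 and 4.

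## Supplementary Note 1: Preliminaries

All representations are finite-dimensional and unitary. Constants $C$ may change from line to line. For a representation $\pi$ and a traceless Hermitian $P$, define

$$
\pi(e^{i\theta P/2})=e^{i\theta J_P},\qquad \Lambda_P=\ln(1+|J_P|).
$$

If $P,Q$ are anticommuting Hermitian involutions, then $J_P,J_Q,J_{-iPQ}$ obey the angular momentum commutation relations. We write $\mathbf 1[\cdot]$ for spectral projections.

**Lemma S1.** *In the spin-$j$ representation, for all $a,a'\ge0$,*

$$
\big\|\mathbf 1[|J_x|\le a]\,\mathbf 1[|J_y|\le a']\big\|^2\le C\,\frac{(1+a)(1+a')}{1+j}.
$$

*Proof.* By enlarging $C$, we may assume that $j$ is large and $a,a'\le j/2$. Take a unit eigenvector of $J_y$ with eigenvalue $m$, where $|m|\le j/2$. With suitable phases, its coefficients $u_i$ in the eigenbasis of $J_x$ are real and satisfy

$$
c_iu_{i+1}+c_{i-1}u_{i-1}=2mu_i,\qquad c_i^2=j(j+1)-i(i+1).
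$$

Put $\tau_i=2m/c_i$. For $|i|\le j/2$ we have

$$
|\tau_i|\le2/\sqrt3,\qquad \tau_i-\tau_{i-1}=O(1/j),\qquad c_{i-1}/c_i=1+O(1/j).
$$

Hence $e_i=u_i^2+u_{i+1}^2-\tau_iu_iu_{i+1}$ is comparable to $u_i^2+u_{i+1}^2$. The form $y^2+z^2-\tau yz$ is invariant under $(y,z)\mapsto(z,\tau z-y)$, so $e_i=(1+O(1/j))e_{i-1}$.

The $\Theta(j)$ numbers $e_i$ in this range are therefore comparable to each other. Their sum is $O(1)$, so $u_i^2\le C/j$. Summing over $|i|\le a$ and $|m|\le a'$ bounds the squared Hilbert–Schmidt norm. ∎

**Lemma S2.** *There is an absolute constant $C_0$ such that, for anticommuting Hermitian involutions $P,Q$ and every representation,*

$$
\Lambda_{iPQ}\preceq\Lambda_P+2\Lambda_Q+C_0 .
$$

*Proof.* It suffices to consider a unit vector in a spin-$j$ representation. Put $z=\ln(1+j)$, so that $\Lambda_{iPQ}\preceq z$. Any two projections satisfy $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$. For $0\le\alpha\le z$, Lemma S1 therefore gives

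$$
\Pr[\Lambda_P>\alpha]+\Pr[\Lambda_Q>(z-\alpha)/2]\ge1-Ce^{-(z-\alpha)/4}.
$$

Integration over $\alpha\in[0,z]$ gives $\langle\Lambda_P\rangle+2\langle\Lambda_Q\rangle\ge z-4C$. ∎

The coefficient of $\Lambda_P$ is exactly one, which lets us iterate the lemma along long paths.

Let $B$ be a nonempty set of qubits, and put $q=2^{|B|}$. An irreducible representation of $U(q)$ on which scalars act trivially has a highest weight $\nu$ with $\sum_i\nu_i=0$. Its *degree* is $s(\nu)=\frac12\sum_i|\nu_i|$. For every integer $s\ge s(\nu)$, it occurs in $(\mathbb C^q)^{\otimes s}\otimes\overline{(\mathbb C^q)}^{\otimes s}$. On a direct sum of such representations, let $s_B$ be the operator that multiplies each summand by its degree.

The next proof adapts the counting of anticommuting triples used by Baer and Haah [11] for the random Pauli rotations of [16]. A degree-dependent gap for the chain appears in [12].

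**Lemma S3.** *With $P$ uniform over the non-identity Pauli strings on $B$,*

$$
\ln(1+s_B)\preceq64\,\mathbb E_P\Lambda_P+C,
$$

*where $C$ is absolute.*

*Proof.* Work in an irreducible representation. There $\Gamma=\mathbb E_PJ_P^2$ is a scalar, given by the Casimir formula

$$
4(q^2-1)\Gamma=q\Big(\sum_i\nu_i^2+\sum_{i<j}(\nu_i-\nu_j)\Big).
$$

Since $\sum_j|\nu_i-\nu_j|\ge q|\nu_i|$, the right side is at least $q^2s(\nu)$. Thus $s(\nu)\le4\Gamma$.

Fix $y\ge0$ and put $a_P=\mathbf 1[|J_P|>y]$. A *triple* $\mathcal T$ consists of two anticommuting Pauli strings and their product, up to phase. Write $\mathbf J_{\mathcal T}^2=\sum_{P\in\mathcal T}J_P^2$. Then

$$
Y_{\mathcal T}:=\sum_{P\in\mathcal T}(\mathbf J_{\mathcal T}^2-J_P^2)a_P\succeq\mathbf J_{\mathcal T}^2\Big(2-\sum_{P\in\mathcal T}(1-a_P)\Big).
$$

On spins $j\ge C(1+y)^2$, Lemma S1 shows that the three projections $1-a_P$ have pairwise products of norm at most $1/4$. Their sum then has norm at most $3/2$. On smaller spins we use $Y_{\mathcal T}\succeq0$. Together these give

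$$
Y_{\mathcal T}\succeq\tfrac12\mathbf J_{\mathcal T}^2-C(1+y)^4 .
$$

If $Q$ commutes with $P$, then $J_Q^2a_P\succeq0$. Dropping these terms gives

$$
\Big(\sum_QJ_Q^2\Big)\Big(\sum_Pa_P\Big)\succeq\sum_{\mathcal T}Y_{\mathcal T}.
$$

Each $P$ lies in $q^2/4$ triples, and there are $q^2(q^2-1)/12$ triples. Hence

$$
\Gamma\,\mathbb E_Pa_P\succeq\Gamma/8-C(1+y)^4 .
$$

It follows that $\mathbb E_Pa_P\succeq1/16$ whenever $\Gamma\ge C'(1+y)^4$. Integrating against $dy/(1+y)$ gives $\mathbb E_P\Lambda_P\succeq\frac1{64}\ln(\Gamma/C')$ if $\Gamma\ge C'$. If $\Gamma<C'$, the degree is bounded and the claim is immediate. ∎

The integration by parts in the next lemma follows the smoothing method of Ricci and Stein [17].

**Lemma S4.** *Let $K_1,\dots,K_m\subseteq SU(q)$ be unitary conjugates of two-qubit copies of $SU(4)$. Let $iX$ belong to the Lie algebra that they generate. There is $\gamma>0$ such that, in every representation $\pi$,*

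$$
\big\|(1+|J_X|)^{\gamma/2}\,\Pi_m\cdots\Pi_1\big\|\le1,\qquad \Pi_i=\mathbb E_{g\in K_i}\pi(g).
$$

*Proof.* Constants in this proof depend on the $K_i$ and on $X$, but not on $\pi$.

The generated Lie algebra is a perfect subalgebra of $\mathfrak{su}(q)$, and so is semisimple. The generated group $K$ is therefore compact and connected. A sufficiently long product of the $K_i$ has interior in $K$. Hence there is an integer $p$ such that every element of $K$ is a product of $p$ elements of the $K_i$.

Put $A=\Pi_m\cdots\Pi_1$. On $K$-invariant vectors, $A=1$ and $J_X=0$. It remains to consider a unit vector $u$ orthogonal to them.

*A uniform contraction.* Write $\|Au\|^2=1-\zeta$ and $u_i=\Pi_i\cdots\Pi_1u$. Then $\sum_i\|u_i-u_{i-1}\|^2=\zeta$, so $\|u-u_i\|\le\sqrt{m\zeta}$. Since $u_i$ is $K_i$-invariant,

$$
\|\pi(g)u-u\|\le2p\sqrt{m\zeta}\qquad(g\in K).
$$

Averaging over $g$ gives $\zeta\ge\zeta_0:=1/(4p^2m)$.

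*A tail bound.* We have $(AA^\dagger)^p=\mathbb E\,\pi(\Phi)$, where $\Phi$ is the multiplication map from a product of copies of the $K_i$ onto $K$. Equip these groups with bi-invariant metrics. The function $\Theta=\det(d\Phi\,d\Phi^*)$ is nonnegative and real-analytic. By Sard's theorem it is not identically zero. By Weierstrass preparation and compactness, $\mathbb E\,\Theta^{-a}<\infty$ for some $a\in(0,1]$.

Let $\xi(g)=iXg/2$. The smooth vector field $Y=d\Phi^*\operatorname{adj}(d\Phi\,d\Phi^*)\,\xi(\Phi)$ satisfies $d\Phi(Y)=\Theta\,\xi(\Phi)$. For $0<z\le1$, integration by parts gives

$$
iJ_X\,\mathbb E\Big[\frac{\Theta}{\Theta+z}\,\pi(\Phi)\Big]=-\mathbb E\Big[\operatorname{div}\Big(\frac Y{\Theta+z}\Big)\pi(\Phi)\Big].
$$

The right side has norm at most $Cz^{-2}$. Also $\mathbb E[z/(\Theta+z)]\le Cz^a$. Taking $z=y^{-1/3}$ for $y\ge1$, we obtain

$$
\big\|\mathbf 1[|J_X|>y](AA^\dagger)^p\big\|\le Cy^{-a/3}.
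$$

For unit vectors $v$, Jensen's inequality gives $\langle v,AA^\dagger v\rangle^p\le\langle v,(AA^\dagger)^pv\rangle$. Therefore $\|\mathbf 1[|J_X|>y]A\|^2\le Cy^{-a/(3p)}$.

*Conclusion.* The two estimates give

$$
\|(1+|J_X|)^{\gamma/2}Au\|^2\le1-\zeta_0+\gamma\int_0^\infty(1+y)^{\gamma-1}\min\{1,Cy^{-a/(3p)}\}\,dy .
$$

The integral stays bounded as $\gamma\to0$, so the right side is at most one for small $\gamma$. ∎

From now on, $\pi(U)\sigma=U^{\otimes t}\sigma U^{\dagger\otimes t}$, acting on operators with the Hilbert–Schmidt inner product. Let $\mathcal S_t$ be the convex hull of the states $|\psi\rangle\langle\psi|^{\otimes t}$. It is preserved by every average of the operators $\pi(U)$.

**Lemma S5.** *There is an absolute constant $C_1\ge2$ such that, for disjoint nonempty sets of qubits $B$, any $s\ge0$ and any $\sigma\in\mathcal S_t$,*

$$
\Big\langle\sigma,\prod_B\mathbf 1[s_B\le s]\,\sigma\Big\rangle\le\prod_B2^{4s|B|}\Big(\frac{C_1t}{2^{|B|}}\Big)^t .
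$$

*Proof.* By character orthogonality, $\mathbf 1[s_B\le s]=\mathbb E_g[f_B(g)\pi(g)]$, where $g$ is Haar distributed on $U(2^{|B|})$ and

$$
|f_B|\le\sum_{s(\nu)\le s}(\dim\nu)^2\le2^{4s|B|}.
$$

Since $\langle\sigma,\pi(g)\sigma\rangle\ge0$ for every unitary $g$, we may replace each $f_B$ by this bound. It remains to bound $\mathbb E|Z|^{2t}$ for $Z=\langle\phi|\bigotimes_Bg_B\otimes I|\psi\rangle$, where $\phi,\psi$ are unit vectors.

On $U(q)$, a mean-zero function with Hilbert–Schmidt Lipschitz constant $a$ is subgaussian with variance proxy $Ca^2/q$ [18]. For $\operatorname{tr}(Xg)$ we have $a=\|X\|_2$, and the second moment is $\|X\|_2^2/q$. Thus

$$
\|\operatorname{tr}(Xg)\|_{L^{2t}}^2\le C_1t\,\|\operatorname{tr}(Xg)\|_{L^2}^2 .
$$

The function $Z$ is linear in each $g_B$. Apply this inequality to one block at a time, using Minkowski's inequality between applications. This gives $\|Z\|_{L^{2t}}^2\le\big(\prod_BC_1t\big)\,\mathbb E|Z|^2$. Finally, Haar averaging makes each block maximally mixed, so $\mathbb E|Z|^2\le\prod_B2^{-|B|}$. ∎

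## Supplementary Note 2: Proof of Theorem 1

**Lemma S6 (one round).** *For every $\varepsilon\in(0,1)$ there are $\eta,c_0,D_0>0$, depending only on $\varepsilon,\chi,\mathcal G$, with the following property. Let $D\ge D_0$ and $D^{3/4}\le t\le D/C_1$. Consider a round with $f\le\eta n$ fixed library gates, all other gates being independent and Haar random. Let $W$ be its wire graph, and let $\mathcal M$ be the average of $\pi$ over the round. For all $\sigma\in\mathcal S_t$,*

$$
\|\mathcal M\sigma\|_2^2\le\max\Big\{e^{-c_0n}\|\sigma\|_2^2,\ 2^{-t(n-\operatorname{vol}(W)-\varepsilon n)}\Big\}.
\tag{S1}
$$

*The same holds for $\mathcal M^\dagger$.*

*Proof.* The adjoint describes the reversed round with inverse library gates, which has the same wire graph. It therefore suffices to treat $\mathcal M$.

If $n\le\ell$, then $\operatorname{vol}(W)\ge n$ and (S1) is trivial. So assume that $n>\ell$ and $\|\mathcal M\sigma\|_2^2>e^{-c_0n}\|\sigma\|_2^2$. Angle brackets denote expectations in the unit vector $v=\mathcal M\sigma/\|\mathcal M\sigma\|_2$.

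Put $R=32/\varepsilon$ and $\theta=\varepsilon/(96R)$. We will choose an integer $w$ large, then $\eta$ and $c_0$ small, and finally $D_0$ large.

*Step 1: qubits attached to wire segments.* Call a vertex of $W$ *whole* if it is an uncut wire, and *broken* otherwise. The graph $W$ arises from $G$ by deleting $f$ edges and splitting a vertex at most $2f$ times. It therefore has:

- $n'\le n+2f\le2n$ vertices, each of degree at most $\chi$;
- at least $n-2f$ whole vertices and at most $4f$ broken vertices;
- at most $1+3f$ components.

Define the Pauli operators of a segment by choosing a time in it and conjugating the physical Pauli operators by the product of all later library gates of the round. The result does not depend on the chosen time. The operators of a whole vertex are the physical ones, and they commute with those of every other vertex. The operators at the two ends of an edge also commute with each other, since both can be defined at the time of that gate.

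Moving all library gates to the beginning of the round conjugates each random gate by the later library gates. It becomes a Haar-random $SU(4)$ gate on the two qubits just defined.

*Step 2: blocks and stretches.* In each component $K$ with at least two vertices, walk around a spanning tree, using each tree edge twice. Cut the walk into at most $1+2|K|/(R\ell)$ *arcs* of at most $\lceil R\ell\rceil$ steps. Assign each whole vertex of $K$ to one arc that visits it. The vertices assigned to an arc form a *block* $B$. The blocks are disjoint, and $|B|\le2R\ell$.

If $K$ has $\beta_K$ broken vertices, then

$$
\sum_{B\subseteq K}(|B|-\ell)_+\ge(|K|-\ell)_+-\beta_K-2|K|/R .
$$

Summing over $K$, with $\eta\le\varepsilon/16$, gives

$$
\sum_B(|B|-\ell)_+\ge n-2f-\operatorname{vol}(W)-\frac{4n}R\ge n-\operatorname{vol}(W)-\frac{\varepsilon n}4 .
\tag{S2}
$$

Cut the arcs further into *stretches*. Each step that touches a broken vertex is a stretch on its own. There are at most $8\chi f$ such steps. Cut each remaining run into stretches of $w$ steps, with at most one shorter remainder. The total number $m$ of stretches satisfies

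$$
m\le\frac{4n}w+16\chi f+\Big(1+3f+\frac{4n}{R\ell}\Big)\le\frac{5n}w
\tag{S3}
$$

for small $\eta$ and large $D_0$.

A stretch is either a single edge or a walk on whole vertices. In both cases its qubits commute with each other. The copies of $\mathfrak{su}(4)$ on its edges generate the full special unitary algebra of those qubits.

*Step 3: local angular momenta are small.* For each stretch $T$, choose a non-identity Pauli string $Q_T$ on $T$ that maximizes $\langle\Lambda_Q\rangle$. Call the maximum $\mu_T$. We claim that

$$
\sum_T\mu_T\le C_wc_0n,
\tag{S4}
$$

where $C_w$ depends only on $w,\chi,\mathcal G$.

Let $\mathcal N_T$ be the set of physical qubits within distance $\chi$ of $T$ in $G$. It contains the support of $Q_T$. The *cone* of $T$ is the backward light cone of $\mathcal N_T$ within the round. It lies within distance $2\chi$ of $T$, and it contains every gate that touches $\mathcal N_T$. In particular, it contains the gates of $T$ and all library gates that affect the operators of $T$.

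Let $A_T$ be the average of $\pi$ over the cone. Move the library gates of the cone to its beginning. Then $A_T$ is a unitary followed by a product of projections as in Lemma S4, and $iQ_T$ lies in the generated algebra. Up to relabeling, only finitely many pairs of a cone and an operator $Q_T$ can occur. So one exponent $\gamma=\gamma(w,\chi,\mathcal G)>0$ gives

$$
\|(1+|J_{Q_T}|)^{\gamma/2}A_T\|\le1\qquad\text{for all }T .
$$

Each edge belongs to at most two stretches, and cones have bounded diameter. We can therefore color the stretches with a number of colors depending only on $w$ and $\chi$, so that cones of one color have disjoint supports.

For one color class, write $\mathcal M=\mathcal M'\prod_TA_T$. Here $\mathcal M'$ averages the remaining gates, none of which touches any $\mathcal N_T$. It is a contraction that commutes with $\Omega=\prod_T(1+|J_{Q_T}|)^\gamma$. Hence $\|\Omega^{1/2}\mathcal M\sigma\|_2\le\|\sigma\|_2$. The factors of $\Omega$ commute, so Jensen's inequality gives

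$$
\gamma\sum_T\mu_T\le\ln\langle\Omega\rangle\le c_0n .
$$

Summing over the colors proves (S4).

*Step 4: transport along an arc.* Let $B$ be a block whose arc consists of the stretches $T_1,\dots,T_p$, where $T_i$ runs from $y_{i-1}$ to $y_i$. We claim that every non-identity Pauli string $P=\prod_{z\in B}P_z$ satisfies

$$
\langle\Lambda_P\rangle\le\sum_{i=1}^p(5\mu_{T_i}+2C_0).
\tag{S5}
$$

Let $i(z)$ be the last index for which $T_i$ contains $z$. Let $i_*$ be the largest $i(z)$ with $P_z\ne I$. Define

$$
P^{(i)}=Z_{y_i}\prod_{i(z)\le i}P_z\quad(0\le i<i_*),\qquad P^{(i_*)}=P .
$$

For $1\le i\le i_*$ we can write $P^{(i-1)}=FA$ and $P^{(i)}=FA'$. Here $A,A'$ are non-identity Pauli strings on $T_i$. The factor $F=\prod_{i(z)<i}P_z$ acts on whole vertices outside $T_i$, so it commutes with all operators of $T_i$.

Some Pauli string $A''$ on $T_i$ anticommutes with both $A$ and $A'$. Indeed, these are two nonzero linear conditions over $\mathbb F_2$, which are either identical or independent. Apply Lemma S2 first to the pair $(FA,\,iAA'')$ and then to the pair $(FA'',\,iA''A')$. We get

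$$
\langle\Lambda_{P^{(i)}}\rangle\le\langle\Lambda_{P^{(i-1)}}\rangle+4\mu_{T_i}+2C_0 .
$$

Since $\langle\Lambda_{P^{(0)}}\rangle\le\mu_{T_1}$, this proves (S5).

*Step 5: the purity.* Sum Lemma S3 over the nonempty blocks, and use (S3)–(S5). With an absolute constant $C$,

$$
\sum_B\langle\ln(1+s_B)\rangle\le(320\,C_wc_0+C/w)\,n\le\theta n,
$$

once $w$ is large and then $c_0$ is small.

Measure the commuting operators $s_B$ in $v$. With probability at least $1/2$, the sum of the values $\ln(1+s_B)$ is at most $2\theta n$. In that event, at most $6\theta n/\ell$ blocks have $s_B>\sqrt D$. These blocks contain at most $12R\theta n=\varepsilon n/8$ qubits.

Consider the blocks with $|B|>\ell$. Let $\mathcal A$ range over those subfamilies of them that omit at most $\varepsilon n/8$ of their qubits. There are at most $2^n$ such subfamilies, and a union bound gives

$$
\tfrac12\|\mathcal M\sigma\|_2^2\le\sum_{\mathcal A}\Big\langle\mathcal M\sigma,\prod_{B\in\mathcal A}\mathbf 1[s_B\le\sqrt D]\,\mathcal M\sigma\Big\rangle .
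$$

Since $\mathcal M\sigma\in\mathcal S_t$ and $C_1t\le2^\ell$, Lemma S5 and (S2) give

$$
\|\mathcal M\sigma\|_2^2\le2^{1+n+4n\sqrt D}\;2^{-t(n-\operatorname{vol}(W)-3\varepsilon n/8)} .
$$

As $t\ge D^{3/4}$, the first factor is at most $2^{\varepsilon nt/2}$ for large $D_0$. This proves (S1). ∎

**Proof of Theorem 1.** We may assume $O\neq0$. Take $\eta$ and $c_0$ from Lemma S6 with $\varepsilon/2$ in place of $\varepsilon$. Set

$$
t=\lfloor\tau D\rfloor,\qquad\tau=\min\{1/C_1,\ c_0\varepsilon/5\},
$$

and require $\delta\le\varepsilon\eta/\chi$.

*One pattern.* A *pattern* specifies the positions and values of at most $\delta N$ library gates. It determines all the wire graphs. Fix a pattern, and let $b$ be the least number such that at least $\varepsilon D$ rounds have $\operatorname{vol}(W)\le b$.

Since $N\le\chi nD/2$, at most $\varepsilon D/2$ rounds contain more than $\eta n$ library gates. So at least $\varepsilon D/2$ rounds are *good*, meaning that they have $f\le\eta n$ and $\operatorname{vol}(W)\le b$. Split the circuit into an earlier and a later part, each with at least $\varepsilon D/5$ good rounds. Let $\mathcal M_1$ and $\mathcal M_2$ be their averaged operators.

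Every round is a contraction and preserves $\mathcal S_t$. Moreover $e^{-c_0n\varepsilon D/5}\le2^{-nt}$. Iterating (S1) therefore gives, for pure density matrices $\psi$ and $\phi$,

$$
\|\mathcal M_1\psi^{\otimes t}\|_2^2,\ \ \|\mathcal M_2^\dagger\phi^{\otimes t}\|_2^2\ \le\ 2^{-t(n-b-\varepsilon n/2)} .
$$

Let $\tilde U$ be the random circuit with the pattern inserted. By Cauchy–Schwarz, the same bound holds for

$$
\mathbb E|\langle\phi|\tilde U|\psi\rangle|^{2t}=\langle\mathcal M_2^\dagger\phi^{\otimes t},\mathcal M_1\psi^{\otimes t}\rangle.
$$

Decompose $\rho$ and $O$ spectrally and apply Minkowski's inequality. For $X=\operatorname{tr}(O\tilde U\rho\tilde U^\dagger)$ this gives

$$
\mathbb EX^t\le\big(2^{\,b+\varepsilon n/2-n}\operatorname{tr}O\big)^t .
\tag{S6}
$$

*The freely retrained gates.* We use a dimension bound as in the postselection technique [19]. Let $\mathcal F$ be a finite-dimensional, translation-invariant space of functions on a compact group. For an orthonormal basis $(e_i)$, the function $\sum_i|e_i|^2$ is constant and equals $\dim\mathcal F$. Hence every $p\in\mathcal F$ satisfies $\sup|p|^2\le\dim\mathcal F\cdot\mathbb E|p|^2$.

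Fix a set of at most $\delta N/\ell$ further positions. As a function of their gates, $X^t$ is a sum of terms $|p|^2$, where $p$ is homogeneous of degree $t$ in the 16 entries of each gate. These polynomials form an invariant space of dimension at most

$$
(t+1)^{15\delta N/\ell}\le2^{15\delta N}.
$$

Global phases do not affect $X$. Maximizing over these gates inside the expectation therefore multiplies (S6) by at most $2^{15\delta N}$.

*Union bound.* There are at most $(e/\delta)^{2\delta N}|\mathcal G|^{\delta N}$ choices of a pattern and a set of further positions. By Markov's inequality, the probability that some edit violates (1) is at most

$$
(e/\delta)^{2\delta N}\,|\mathcal G|^{\delta N}\,2^{15\delta N}\,2^{-\varepsilon nt/2}.
$$

For large $D$ we have $nt\ge\tau N/\chi$. A sufficiently small $\delta$ makes this probability at most $e^{-cN}$. ∎

## Supplementary Note 3: Proof of Corollary 2

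**Lemma S7.** *Let $H$ be an $r$-body Hamiltonian, and let $b>0$.*

*(a) There is an $O\succeq0$ such that every state $\omega$ with $\operatorname{tr}(O\omega)\le2^{b-n}\operatorname{tr}O$ has $\operatorname{tr}(H\omega)\ge E_-(b)$.*

*(b) For $0\le\alpha\le1$, we have $E_-((1-\alpha)b)\le E_-(b)+2\alpha rn$.*

*(c) We have $E_+(b)-E_-(b)\le3r^2\sqrt{nb}$.*

*Proof.* (a) If the ground space has dimension at least $2^{n-b}$, then $E_-(b)$ is the ground energy and any $O$ works. Otherwise some Gibbs state with $0<\beta<\infty$ has entropy $n-b$. Let $E_\beta\ge E_-(b)$ be its energy, and take $O=e^{-\beta H}$. Then

$$
e^{-\beta\operatorname{tr}(H\omega)}\le\operatorname{tr}(O\omega)\le2^{b-n}\operatorname{tr}O=e^{-\beta E_\beta}.
$$

(b) Mix a minimizer for $E_-(b)$ with weight $\alpha$ of the maximally mixed state. Then use concavity of the entropy and $\|H\|\le rn$.

(c) Split the terms into at most $r^2$ classes, each with disjoint supports. Suppose that $S(\omega)\ge n-b$. By subadditivity, the entropy deficits of the marginals in one class sum to at most $b$. By Pinsker's inequality and Cauchy–Schwarz, the energy of that class differs from its maximally mixed value by at most $\sqrt{2nb\ln2}$. Sum over the classes, for both the maximum and the minimum. ∎

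Replacing $H$ by $-H$ gives the counterparts of (a) and (b) for $E_+$.

**Lemma S8.** *Suppose that a round contains $f$ library gates.*

*(a) Under the expansion hypothesis of Corollary 2(ii), $\operatorname{vol}(W)\le\ell+(4\chi/h+2)f$.*

*(b) On the box $\{1,\dots,L\}^d$, with the gate order of the lattice regime,*

$$
\operatorname{vol}(W)\le\ell^{1/d}\Big(\frac fd+\frac nL\Big)+4f .
$$

*Proof.* (a) Let $F$ consist of all edges of $G$ that meet the support of a library gate, so $|F|\le2\chi f$. Deleting edges cannot decrease $\operatorname{vol}$. Hence $\operatorname{vol}(W)\le\operatorname{vol}(G\setminus F)+2f$. The components of $G\setminus F$ of size at most $n/2$ have total size at most $2|F|/h$. There is at most one other component, and it contributes at most $\ell$.

(b) Suppose that $f_a$ library gates point in direction $a$. They cut the lattice lines in that direction into $f_a+n/L$ runs. Two adjacent gates of a run lie in consecutive layers, so they share a wire segment. All whole vertices of a run therefore belong to one component of $W$.

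Let $K^\circ$ be the set of whole vertices of a component $K$, and let $p_a(K)$ count the lines in direction $a$ that meet $K^\circ$. We have just shown that $\sum_Kp_a(K)\le f_a+n/L$.

For nonempty $K^\circ$, the Loomis–Whitney inequality [20] states that $|K^\circ|^{d-1}\le\prod_ap_a(K)$. With the arithmetic–geometric mean inequality, it gives

$$
\min\{|K^\circ|,\ell\}\le\ell^{1/d}|K^\circ|^{1-1/d}\le\frac{\ell^{1/d}}d\sum_ap_a(K).
$$

Sum over $K$, and add at most $4f$ for the broken vertices. ∎

**Proof of Corollary 2.** Apply Theorem 1 with a small $\varepsilon'\le1/2$. In case (i), every round has $W=G$, so $\operatorname{vol}(W)\le\ell$. In case (ii), at least half of the rounds have $f\le\chi\delta n$, and Lemma S8(a) applies. In both cases a sufficiently small $\delta$ lets us take $b=\varepsilon'n$ in (1).

Use the operators of Lemma S7(a) for $H$ and $-H$, with parameter $2\varepsilon'n$. Every edit then has cost between $E_-(2\varepsilon'n)$ and $E_+(2\varepsilon'n)$. By Lemma S7(c), the range is at most $3r^2\sqrt{2\varepsilon'}\,n$, which is at most $\varepsilon n$ for small $\varepsilon'$. ∎

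## Supplementary Note 4: Proofs of Theorems 3 and 4

**The limitations.** In any edit, at least $\varepsilon D/2$ rounds contain at most $(1+\varepsilon)k/D$ library gates. Theorem 1, with $\varepsilon/2$ and $O=|\phi\rangle\langle\phi|$, gives the upper bound in Theorem 4(i).

In the lattice regime, $k/D\le xdn/\ell^{1/d}$ and $\ell^{1/d}/L\to0$. By Lemma S8(b), the same rounds have $\operatorname{vol}(W)\le(1+\varepsilon)xn+o(n)$. The budgets $k$ and $k'$ eventually meet the hypotheses of Theorem 1. So for any fixed $O\succeq0$, with probability tending to one, all edits satisfy

$$
\operatorname{tr}(OU'\rho U'^\dagger)\le2^{(1+\varepsilon)xn+\varepsilon n-n}\operatorname{tr}O .
\tag{S7}
$$

Since $\varepsilon$ is arbitrary, this proves the autoencoder bound and the upper bound in Theorem 4(ii). Together with Lemma S7(a,b), it also confines all costs to the interval $[E_-(b_x)-o(n),\,E_+(b_x)+o(n)]$. This remains true for $k'=0$.

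**The tail.** The constructions overwrite every gate in the last $\lfloor D/\ell^2\rfloor$ rounds, which we call the *tail*. The budget $k'\ge N/\ell^2$ allows this. Tail gates that are not needed are set to the identity.

Any pure state of $m$ qubits can be mapped to $|0^m\rangle$ by $O(2^m)$ one- and two-qubit gates [21]. On a connected subgraph, routing by swaps makes this $O(m2^m)$ rounds. If $m\le(1-\varepsilon)\ell$, that is $O(\ell D^{1-\varepsilon})$ rounds, a vanishing part of the tail. Disjoint sets can be treated in parallel. Single-qubit gates on all qubits take one round.

**The construction for Theorem 4(i).** Choose $F$ attaining $\mathcal V_G(k/D)$, and prune it in every round before the tail. The state entering the tail is a product of pure states on the components $K$ of $G\setminus F$.

In each $K$, choose a connected set $A_K$ of $\min\{|K|,\lfloor(1-\varepsilon/2)\ell\rfloor\}$ qubits. Some basis string on $K\setminus A_K$ has probability at least $2^{-|K\setminus A_K|}$. Apply a unitary on $A_K$ that maps the corresponding conditional state to zero, and flip that string to zero. Finally, rotate $|0^n\rangle$ to $\phi$ by single-qubit gates. For large $D$,

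$$
\log_2(2^nF^*)\ge\sum_K|A_K|\ge\mathcal V_G(k/D)-\varepsilon n .
\tag{S8}
$$

This completes the proof of Theorem 4(i). ∎

**Packing cubes.** Work in the lattice regime. Fix a small $\varepsilon>0$ and a large integer $M$, and put $a=\lfloor((1-\varepsilon)\ell)^{1/d}\rfloor$. Cover all but $o(n)$ sites by disjoint cubic *cells* of side $Ma$. Divide each cell into $M^d$ cubes of side $a$.

In each cell, select an initial set of cubes in lexicographic order. Let $Y$ be the total number of selected qubits. Charge each selected cube for its $d$ upper faces. Each of its lower faces is either an upper face of another selected cube or part of a lower face of the cell. Isolating every selected cube therefore requires cutting at most

$$
\frac da\Big(Y+\frac nM\Big)
$$

edges. We have $k/D=(1+o(1))xdn/\ell^{1/d}$ and $a\ge(1-\varepsilon-o(1))\ell^{1/d}$. Hence we can prune these edges in all rounds, leaving a constant fraction of $k$ unused, provided that

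$$
Y+n/M\le(1-2\varepsilon)b_x .
\tag{S9}
$$

**The construction for Theorem 4(ii).** Select $\lfloor(1-3\varepsilon)M^db_x/n\rfloor$ cubes in each cell. For large $M$, condition (S9) holds and $Y\ge(1-4\varepsilon)b_x-o(n)$. Each selected cube has at most $\ell$ qubits, so $\mathcal V_G(k/D)\ge Y$. Apply (S8) and let $\varepsilon\to0$. ∎

**The construction for Theorem 3.** It suffices to treat the minimum. Let $\omega$ attain $E_-((1-4\varepsilon)b_x)$. By Lemma S7(b),

$$
\operatorname{tr}(H\omega)\le E_-(b_x)+8\varepsilon rn .
$$

Put $\zeta=\varepsilon\min\{x,1\}/2$. We choose large constants $m$, $m'$ and $M$ in this order, each dividing the next. Divide the cells into cubic *patches* of side $m'$, and divide the patches into cubic *tiles* of side $m$.

Let $H'$ be the sum of the terms of $H$ that lie inside a single tile. Choose $m$ so large that $\|H-H'\|\le\varepsilon n+o(n)$.

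For a patch $p$, let $\omega_p$ be the product of the marginals of $\omega$ on its tiles. Let $S_p$ be its entropy, let $E_p$ be its energy for the terms of $H'$ in the patch, and put $v=(m')^d$. Subadditivity gives

$$
\sum_p(v-S_p)\le(1-4\varepsilon)b_x,\qquad\text{while}\qquad\sum_pE_p=\operatorname{tr}(H'\omega).
$$

Draw a vector from the product eigenbasis of $\omega_p$, with probability equal to its eigenvalue. Both the logarithm of that eigenvalue and the mean energy of the vector are sums of independent tile contributions, whose variances are bounded in terms of $m$, $d$ and $r$. By Chebyshev's inequality, for large $m'$ the following both hold with probability at least $1/2$:

- the eigenvalue is at most $2^{-S_p+\zeta v}$;
- the mean energy is at most $E_p+\zeta v$.

Call these basis vectors *cold*. There are at least $\max\{1,2^{S_p-\zeta v-1}\}$ of them. So, for large $m'$, there is an integer $z_p\in[0,v]$ with $z_p\le v-S_p+2\zeta v$ such that there are at least $2^{v-z_p}$ cold vectors. Choose a unitary on the patch that maps the basis states $|0^{z_p}\rangle|y\rangle$ to distinct cold vectors.

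In each cell, select $\lceil a^{-d}\sum_pz_p\rceil$ cubes, where the sum runs over the patches of that cell. This is at most $M^d$. The total selected volume satisfies

$$
Y\le(1-4\varepsilon)b_x+2\zeta n+n/M^d,
$$

so (S9) holds for large $M$. Isolate these cubes in every round before the tail. Because the input is a pure product state, each selected cube enters the tail in a pure state. In the tail, perform the following steps.

1. Reset every selected cube to zero.
2. Permute the qubits within each cell so that each patch $p$ has zeros in its $z_p$ designated positions. This takes $O(\ell^2)$ rounds.
3. Apply independent, uniformly random Pauli gates to all the other qubits.
4. Apply the patch unitaries. This takes $O(1)$ rounds.

Averaged over step 3, each patch ends in a uniform mixture of cold vectors. The averaged cost is therefore at most

$$
\operatorname{tr}(H'\omega)+\zeta n+\|H-H'\|\le E_-(b_x)+(8r+3)\varepsilon n+o(n).
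$$

Some choice of the Pauli gates does at least as well as the average. Letting $\varepsilon\to0$ proves the formula for the minimum. Replacing $H$ by $-H$ proves the formula for the maximum, and hence (2).

Finally, suppose that the library is inverse-closed and generates a dense subgroup modulo phases. By the Solovay–Kitaev theorem [22], each tail gate can be approximated to error $D^{-2}$ by $\ell^{O(1)}$ library gates on the same edge. The four steps then take $D^{1-\varepsilon}\ell^{O(1)}$ rounds and still fit in the tail. The tail unitary of each cell changes by $O(\ell/D)$, so the energy of $H'$ changes by $o(n)$. The tail contains at most $N/\ell^2=o(k)$ gates, which the unused part of $k$ covers. The construction therefore works with $k'=0$. ∎
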